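# Viscoplastic duct flows in quasi-linear time by a semi-exact multilevel relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds for duality methods in viscoplasticity require of the order of $1/h$ Laplace solves to reach an accuracy $h$. We construct a randomized primal-dual relaxation that needs only $O(|\log h|)$ sweeps of the mesh on average. The constitutive law is not smoothed, the momentum equation holds at every step, and the compatibility of the strain rate is penalized in a weak multilevel norm.

Our main result concerns ducts with convex polygonal section, forces of bounded variation, and concave flow curves with slope bounded below by a positive constant, such as the Bingham law. On a uniformly refined mesh with $n$ cells of size $h$, the method computes the velocity with an $H^1$ error $O(h|\log h|^{3/2})$ in $O(n\log^2 n)$ expected operations. No assumption is made on the plugs, and the constants do not depend on the zero order coefficient. An accuracy $\varepsilon$ thus costs $O(\varepsilon^{-2}|\log\varepsilon|^5)$ operations, against $O(\varepsilon^{-3})$ for accelerated duality methods. A similar result holds for time dependent duct flows, with no accumulation of errors as the timestep decreases. For steady planar and three-dimensional flows in convex polytopes, with any strongly convex law minimal at zero, we obtain an error $O(h|\log h|)$ at quasi-linear cost if there is a stress in $H^1$.

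**2020 Mathematics Subject Classification.** 65K15, 65N55, 65Y20, 76A05.

**Keywords.** Viscoplastic materials, duct flows, semi-exact method, randomized relaxation, hierarchical basis, quasi-linear complexity.

## 1. Introduction

We consider the viscoplastic problem

$$\alpha u-\operatorname{div}\sigma=f,\qquad \sigma\in\partial F(Du)\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega, \tag{1.1}$$

where $\Omega\subset\mathbb R^N$ is a bounded open convex polytope, $\alpha\ge0$, $f\in L^2(\Omega)$, and $F$ is convex on a Euclidean space $\mathcal S$. Two settings are of interest.

- For *duct flows* [20], $N=2$, $\Omega$ is the section of the duct, $u$ is the scalar axial velocity, $D=\nabla$ and $\mathcal S=\mathbb R^2$.
- For *planar or three-dimensional flows*, $N\in\{2,3\}$, $u$ has values in $\mathbb R^N$, $D$ is the symmetric gradient, and $\mathcal S$ is the space of symmetric matrices.

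A yield stress makes $F$ nondifferentiable at the origin. The solution can then have plugs, where $Du=0$ and $\sigma$ is not unique. The value $\alpha=0$ describes steady flows, and a step of length $\delta t$ of the implicit Euler scheme gives $\alpha=1/\delta t$.

For quadratic $F$, multigrid solves (1.1) up to the discretization error with a cost essentially proportional to the number of cells. We ask whether this remains possible in the presence of a yield stress.

The usual solvers are reviewed in [14, 22]. The augmented Lagrangian method, the dual FISTA method [26] and the semi-exact method of Bouchut and Maltese [4] solve one Laplace type problem per iteration. The best bound given in these works for the velocity error after $k$ iterations is $O(1/k)$. For a duct flow, an $H^1$ accuracy $\varepsilon$ with piecewise affine velocities requires in general at least of the order of $\varepsilon^{-2}$ cells. The guaranteed cost is therefore at best $O(\varepsilon^{-3})$. The standard bound of $\sqrt n$ Newton steps for interior point methods gives the same exponent, even with an optimal linear solver.

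Loisel [18] proved a quasi-linear bound for a multigrid barrier method. It rests on hypotheses on the central path that are not derived from the data: smoothness uniform in the barrier parameter, maximum norm error estimates, and reverse Hölder inequalities. Mesh independent iteration counts have also been observed numerically for regularized Bingham laws, see [28]. We know of no quasi-linear bound for a yield stress flow under assumptions on the data alone.

Three points made in [4] lead to our approach. The momentum equation can be kept exact along the iterations. The meaningful target is the distance to the continuous solution, of order $h$. Finally, in the computations of [4] this target is reached long before the stress has settled in the plugs, although a large $\alpha$ delays it. The authors leave open a rate that would account for this behaviour.

We keep the semi-exact structure and the target, but change the iteration. A field $\gamma$ is a strain rate when it is orthogonal to all self-equilibrated stresses. We penalize its scalar products with a multilevel family of such stresses. In two dimensions the penalty has eigenvalues nearly as large as $h^{-2}$, but its diagonal is no larger than the viscosity. A relaxation of the cells in random order is sensitive only to this diagonal, and converges linearly with a universal rate (Theorem 2.2).

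The error due to the penalty is governed by the $H^1$ norm of a nearly optimal stress. For ducts we show that this norm grows at most logarithmically with the required accuracy (Proposition 3.5). This gives our main result, Theorem 3.2. For a force of bounded variation and a law satisfying (3.1), on a uniformly refined mesh with $n$ cells, we obtain

$$\|\nabla(u_h-u)\|_{L^2}\le Ch|\log h|^{3/2}\qquad\text{in } Cn\log^2n\text{ expected operations}, \tag{1.2}$$

with $C$ independent of $\alpha$. Only the running time is random: the error bound holds for every run that stops, and almost every run does. Up to logarithms, (1.2) is the cost and the accuracy of P1 elements for a Newtonian fluid. Theorem 3.3 treats time dependent duct flows. Theorem 4.1 treats planar and three-dimensional flows, where the regularity of the stress has to be assumed in order to get a rate.

Several tools are borrowed. The relaxation is an instance of the stochastic dual coordinate ascent of Shalev-Shwartz and Zhang [23, 24], and the proof of Theorem 2.2 is their argument. Randomized subspace corrections for linear elliptic problems are studied in [15], and random updates that preserve a conservation law at logarithmic cost are used for graph Laplacians in [17]. Our bases are of the type found in [12, 27]. A Hilbert norm penalty on the dual field of the total variation appears in [19], and [7] bounds a finite element error for Bingham flows by the approximation error of the stress. The sources of the regularity argument are given in Section 3.3. Our contribution is a discretization for which the relaxation is fast and the error is nearly of first order at the same time, uniformly in $\alpha$.

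## 2. Semi-exact multilevel relaxation

This section applies to both settings. We write $\sigma:\gamma$ for the scalar product of $\mathcal S$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$. We assume that $F:\mathcal S\to[0,\infty]$ is lower semi-continuous, that $F(0)=0$, and that

$$\gamma\mapsto F(\gamma)-\frac\eta2|\gamma|^2\quad\text{is convex, for some }\eta>0. \tag{2.1}$$

Incompressible flows are included by setting $F(\gamma)=\infty$ when $\operatorname{tr}\gamma\neq0$. The stress then contains the pressure.

As in [4] we set $S_t=(\partial F+t\,\mathrm{Id})^{-1}$. The map $S_0$ is the gradient of the conjugate $F^*$ and is $1/\eta$ Lipschitz continuous. Moreover $0\le F^*(\sigma)\le|\sigma|^2/(2\eta)$. The defect in the constitutive law is measured by

$$q(\gamma,\sigma)=F(\gamma)+F^*(\sigma)-\sigma:\gamma\ \ge\ \frac\eta2|\gamma-S_0(\sigma)|^2. \tag{2.2}$$

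We shall use the inequality

$$(\sigma-\sigma'):(\gamma-\gamma')\ge\frac\eta2|\gamma-\gamma'|^2-2q(\gamma,\sigma)-2q(\gamma',\sigma'). \tag{2.3}$$

To obtain it, set $\bar\gamma=(\gamma+\gamma')/2$ and add the two inequalities

$$F(\gamma)+F(\gamma')\ge2F(\bar\gamma)+\frac\eta4|\gamma-\gamma'|^2,\qquad F^*(\sigma)+F^*(\sigma')\ge(\sigma+\sigma'):\bar\gamma-2F(\bar\gamma).$$

### 2.1. Self-equilibrated fields

Let $\mathcal T_0$ be a conforming simplicial mesh of $\Omega$, and $\mathcal T_1,\mathcal T_2,\dots$ its shape regular uniform refinements. We set $h_j=2^{-j}$. The computation is done on $\mathcal T_J$ with $J\ge1$. This mesh has size of order $h=h_J$, and its number $n$ of cells is of order $h^{-N}$.

We denote by $V_h\subset H^1_0(\Omega)$ the P1 space on $\mathcal T_J$, and by $P_j$ the $L^2$ projection on the piecewise constants of $\mathcal T_j$. We write $P=P_J$, and $g_K$ for the mean of $g$ on $K\in\mathcal T_J$.

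**Definition 2.1.** A *multilevel family* with constant $C_1$ is a finite set of pairs $(\xi_i,\omega_i)$, $i\in I=I_0\cup\dots\cup I_J$, each made of a stress and a velocity, with the following properties.

(i) One has $\alpha\omega_i=\operatorname{div}\xi_i$ in $\Omega$, in the sense of distributions.

(ii) For $i\in I_j$ the pair vanishes outside a set of measure at most $C_1h_j^N$. On each cell of $\mathcal T_J$, at most $C_1$ pairs of each level are not identically zero.

(iii) For $i\in I_j$ the pair is Lipschitz continuous on each cell of $\mathcal T_J$, where it satisfies

$$|\xi_i|+\sqrt\alpha\,|\omega_i|+h_j\big(|\nabla\xi_i|+\sqrt\alpha\,|\nabla\omega_i|\big)\le C_1h_j^{1-N/2}.$$

Such families are built in Sections 3 and 4, with $C_1$ depending only on $\mathcal T_0$. In this section $C$ depends only on $\mathcal T_0$, $C_1$ and $\eta$. Throughout the paper it is independent of $J$ and $\alpha$.

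We define the penalty parameter

$$\mu=h^2J+\frac1\eta\max_{K\in\mathcal T_J}|K|\sum_{i\in I}\big(|\xi_{i,K}|^2+\alpha\eta|\omega_{i,K}|^2\big). \tag{2.4}$$

Since $h^Nh_j^{2-N}\le h^2$, properties (ii) and (iii) give

$$h^2J\le\mu\le Ch^2J. \tag{2.5}$$

They also show that the cellwise gradients of $\xi_i$ and $\sqrt\alpha\,\omega_i$ are bounded by $C$ in $L^2(\Omega)$. At most $CJ$ pairs are present on a cell. The Poincaré inequality on each cell and the Cauchy–Schwarz inequality thus give, for $d\in\mathbb R^I$ with Euclidean norm $|d|$,

$$\Big\|(\mathrm{Id}-P)\sum_id_i\xi_i\Big\|^2+\alpha\Big\|(\mathrm{Id}-P)\sum_id_i\omega_i\Big\|^2\le Ch^2J|d|^2\le C\mu|d|^2. \tag{2.6}$$

### 2.2. The algorithm

We are given a base pair $(\sigma_b,w_b)$ in $L^2$, which in the applications solves a discrete momentum equation. The unknowns are a piecewise constant strain rate $\gamma$ and a piecewise constant velocity $v$. They determine

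$$c_i=-\frac1\mu\big(\langle\xi_i,\gamma\rangle+\alpha\langle\omega_i,v\rangle\big),\qquad \sigma=\sigma_b+\sum_ic_i\xi_i,\qquad w=w_b+\sum_ic_i\omega_i. \tag{2.7}$$

By (i) one has

$$\langle\xi_i,DU\rangle+\alpha\langle\omega_i,U\rangle=0\qquad\text{for all }U\in H^1_0(\Omega). \tag{2.8}$$

Thus $c$ measures the failure of $(\gamma,v)$ to be of the form $(DU,U)$. We minimize the penalized energy

$$\mathcal E(\gamma,v)=\int_\Omega F(\gamma)+\frac\alpha2\|v\|^2-\langle\sigma_b,\gamma\rangle-\alpha\langle w_b,v\rangle+\frac\mu2|c|^2, \tag{2.9}$$

and we monitor its primal-dual gap

$$pdg=\int_\Omega q(\gamma,P\sigma)+\frac\alpha2\|v-Pw\|^2. \tag{2.10}$$

When $\alpha=0$ the variables $v$, $w$ play no role.

**Algorithm 1 (SEMR / Semi-Exact Multilevel Relaxation).** *Input: the cell means of a multilevel family and of a base pair.*

(SEMR.0) Set $\gamma=0$, $v=0$, $c=0$.

(SEMR.1) If $pdg\le h^2$, return $\gamma$, $\sigma$, $w$ and stop.

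(SEMR.2) Perform a *sweep*, that is, repeat $n$ times the following step. Draw $K\in\mathcal T_J$ uniformly and independently of the past. Compute $\sigma_K$ and $w_K$ from $c$, and set

$$\gamma_K\leftarrow S_\eta(\sigma_K+\eta\gamma_K),\qquad v_K\leftarrow\frac{v_K+w_K}2. \tag{2.11}$$

Then update $c$ so that (2.7) still holds.

(SEMR.3) Go to (SEMR.1).

**Properties.**

(1) At every step $\alpha w-\operatorname{div}\sigma=\alpha w_b-\operatorname{div}\sigma_b$. The method is semi-exact in the sense of [4].

(2) The law is not smoothed. The update gives exactly $\gamma_K=0$ whenever $\sigma_K+\eta\gamma_K\in\partial F(0)$.

(3) A step reads and modifies at most $CJ$ coefficients $c_i$. A sweep and the evaluation of $pdg$ therefore cost $O(nJ)$ operations. We count as one operation an arithmetic operation, the drawing of a cell, or an evaluation of $F$, $F^*$ or $S_\eta$.

### 2.3. Linear convergence

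Let $\mathcal E_k$ and $pdg_k$ be the values after $k$ sweeps when the stopping test is ignored. At the start,

$$pdg_0\le\frac{\|\sigma_b\|^2}{2\eta}+\frac\alpha2\|w_b\|^2. \tag{2.12}$$

**Theorem 2.2 (Convergence of the relaxation).** *For any $F$ as above, any $\alpha\ge0$, any multilevel family and any base pair,*

$$\mathbb E\,(\mathcal E_k-\inf\mathcal E)\le e^{-k/2}pdg_0,\qquad \mathbb E\,pdg_k\le2n\,e^{-k/2}pdg_0. \tag{2.13}$$

*The algorithm stops almost surely, after an expected number of sweeps at most*

$$4+2\log^+\big(2n\,pdg_0/h^2\big). \tag{2.14}$$

*Proof.* Consider a state $(\gamma,v)$ of finite energy and another state $(\gamma',v')$ with coefficients $c'$. By (2.7),

$$\mu\,c\cdot(c'-c)=-\langle\sigma-\sigma_b,\gamma'-\gamma\rangle-\alpha\langle w-w_b,v'-v\rangle.$$

It follows that

$$\begin{aligned}\mathcal E(\gamma',v')-\mathcal E(\gamma,v)={}&\int_\Omega\big(F(\gamma')-F(\gamma)-P\sigma:(\gamma'-\gamma)\big)\\&+\alpha\langle v-Pw,v'-v\rangle+\frac\alpha2\|v'-v\|^2+\frac\mu2|c'-c|^2.\end{aligned} \tag{2.15}$$

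Dropping the last term and minimizing cell by cell gives

$$\mathcal E(\gamma,v)-\inf\mathcal E\le pdg. \tag{2.16}$$

Suppose now that the states differ only on $K$, by $\Delta\gamma$ and $\Delta v$. The Cauchy–Schwarz inequality and (2.4) yield

$$\mu|c'-c|^2=\frac{|K|^2}\mu\sum_i\big(\xi_{i,K}:\Delta\gamma+\alpha\,\omega_{i,K}\cdot\Delta v\big)^2\le|K|\big(\eta|\Delta\gamma|^2+\alpha|\Delta v|^2\big).$$

Hence (2.15) is at most $|K|$ times

$$\Big[F(\gamma_K+\Delta\gamma)-F(\gamma_K)-\sigma_K:\Delta\gamma+\frac\eta2|\Delta\gamma|^2\Big]+\alpha\Big[(v_K-w_K)\cdot\Delta v+|\Delta v|^2\Big].$$

The update (2.11) minimizes both brackets. The minimum of the second is $-|v_K-w_K|^2/4$. For $\Delta\gamma=(S_0(\sigma_K)-\gamma_K)/2$, assumption (2.1) bounds the first by

$$\tfrac12\big(F(S_0(\sigma_K))-F(\gamma_K)-\sigma_K:(S_0(\sigma_K)-\gamma_K)\big)=-\tfrac12q(\gamma_K,\sigma_K).$$

A step thus decreases $\mathcal E$ by at least half the contribution of $K$ to (2.10). Conditionally on the current state, the expected decrease is at least $pdg/(2n)$.

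By (2.16), each step multiplies the expectation of $\mathcal E-\inf\mathcal E$ by at most $1-1/(2n)$. This proves the first inequality of (2.13). The decrease cannot exceed $\mathcal E-\inf\mathcal E$, so that $pdg\le2n(\mathcal E-\inf\mathcal E)$, which proves the second.

Finally, by the Markov inequality, more than $k$ sweeps are needed with probability at most $\min(1,2ne^{-k/2}pdg_0/h^2)$. Summing over $k\ge0$ gives (2.14). ∎

**Remark 2.3.** The random order is essential to this proof. For energies whose largest eigenvalue is far above the diagonal, cyclic relaxation can be much slower [25].

### 2.4. Distance to a continuous velocity

The next estimate is deterministic. The velocity error has the same coefficient $\alpha/2$ on both sides, which will allow us to sum over timesteps.

**Proposition 2.4 (Error estimate).** *Consider any state (2.7). Let $U\in H^1_0(\Omega)$ be a velocity, $\Sigma\in H^1(\Omega)$ a stress, and $c^*\in\mathbb R^I$. Set $\sigma^*=\sigma_b+\sum_ic_i^*\xi_i$ and $w^*=w_b+\sum_ic_i^*\omega_i$. Then*

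$$\begin{aligned}\frac\eta4\|\gamma-DU\|^2&+\frac\alpha2\|P(w-U)\|^2\le\frac\alpha2\|P(w^*-U)\|^2+2\,pdg+\frac\mu2|c^*|^2\\&+C\Big(\int_\Omega q(DU,\Sigma)+\|\sigma^*-\Sigma\|^2+h^2\|\nabla\Sigma\|^2+\alpha h^2\|\nabla U\|^2\Big).\end{aligned} \tag{2.17}$$

*If the $\omega_i$ are piecewise constant on $\mathcal T_J$, the term $\alpha h^2\|\nabla U\|^2$ can be omitted.*

*Proof.* We can assume that the right-hand side is finite. Let $d=c-c^*$, $\xi=\sigma-\sigma^*$ and $\omega=w-w^*$. From (2.7) and (2.8),

$$\langle\xi,\gamma-DU\rangle+\alpha\langle\omega,v-U\rangle+\mu\,c\cdot d=0.$$

Since $\gamma$ and $v$ are piecewise constant, this reads

$$\begin{aligned}\langle P\xi,\gamma-DU\rangle&+\alpha\langle P\omega,v-PU\rangle+\mu\,c\cdot d\\&=\langle\xi-P\xi,DU-PDU\rangle+\alpha\langle\omega-P\omega,U-PU\rangle.\end{aligned} \tag{2.18}$$

For the first term we write $P\xi=(P\sigma-\Sigma)+(\Sigma-P\sigma^*)$. By (2.3) and the Young inequality,

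$$\langle P\xi,\gamma-DU\rangle\ge\frac\eta4\|\gamma-DU\|^2-2\int_\Omega\big(q(\gamma,P\sigma)+q(DU,\Sigma)\big)-\frac1\eta\|\Sigma-P\sigma^*\|^2.$$

Here $\|\Sigma-P\sigma^*\|\le\|\Sigma-\sigma^*\|+Ch\|\nabla\Sigma\|$.

For the second term let $e=P(w-U)$ and $e^*=P(w^*-U)$. Then

$$\langle P\omega,v-PU\rangle=\langle e-e^*,e\rangle+\langle e-e^*,v-Pw\rangle\ge\tfrac12\big(\|e\|^2-\|e^*\|^2-\|v-Pw\|^2\big).$$

For the third term we use $2c\cdot d\ge|d|^2-|c^*|^2$.

By (2.6), the right-hand side of (2.18) is at most

$$\frac\mu2|d|^2+C\|DU-PDU\|^2+C\alpha h^2\|\nabla U\|^2,$$

without the last term if $\omega=P\omega$. Finally, since $S_0$ is Lipschitz continuous,

$$\|DU-PDU\|\le\|DU-S_0(\Sigma)\|+Ch\|\nabla\Sigma\|,$$

and (2.2) controls the first norm on the right. When these bounds are inserted in (2.18) the terms in $|d|^2$ cancel, and (2.17) follows. ∎

## 3. Duct flows

We now take $N=2$, $D=\nabla$, and an isotropic law

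$$F(\gamma)=\int_0^{|\gamma|}s(t)\,dt,\qquad\begin{array}{l}s:[0,\infty)\to[0,\infty)\text{ continuous and concave},\\ t\mapsto s(t)-\eta t\text{ nondecreasing, with }\eta>0.\end{array} \tag{3.1}$$

The yield stress is $s(0)$. This class contains the laws $s(t)=\tau+\eta t+\kappa t^p$ with $\tau,\kappa\ge0$ and $0<p\le1$, in particular the Bingham law. It also contains the Casson law $s(t)=(\sqrt\tau+\sqrt{\eta t})^2$. Appendix B deals with the Herschel–Bulkley law without Newtonian viscosity, for a constant force.

The assumptions of Section 2 hold, and $s(t)\le s(1)\max(1,t)$. Problem (1.1) therefore has a solution in $H^1_0\times L^2$, with unique velocity $u$ [11].

We denote by $|f|_{BV}$ the total variation over $\mathbb R^2$ of $f$ extended by zero. Recall that $\|f\|\le C|f|_{BV}$. The cell means of $f$ are considered as given. In this section $C$ depends only on $\mathcal T_0$, $\eta$ and $s(1)$.

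### 3.1. Hierarchical stresses

Let $RT_j$ be the lowest order Raviart–Thomas space on $\mathcal T_j$, without boundary condition. Let $\Pi_j$ be the interpolation that preserves the fluxes across the edges of $\mathcal T_j$. These spaces are nested and $\Pi_j\Pi_J=\Pi_j$ for $j\le J$. The divergence maps $RT_j$ onto the piecewise constants, and

$$\operatorname{div}\Pi_j\Sigma=P_j\operatorname{div}\Sigma,\qquad\|\Sigma-\Pi_j\Sigma\|\le Ch_j\|\nabla\Sigma\|\qquad\text{for }\Sigma\in H^1(\Omega), \tag{3.2}$$

see [2]. The first identity also holds on $RT_J$. We set $\Pi_{-1}=0$ and $P_{-1}=0$.

For $1\le j\le J$ we define fields $\zeta_i\in RT_j$ of two kinds.

- *First kind.* For each midpoint $z$ of an edge of $\mathcal T_{j-1}$ we take $h_j\operatorname{curl}\varphi_{j,z}$. Here $\varphi_{j,z}$ is the hat function of $\mathcal T_j$ at $z$, and $\operatorname{curl}=(\partial_2,-\partial_1)$.
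- *Second kind.* For each edge $E$ of $\mathcal T_j$ interior to a triangle of $\mathcal T_{j-1}$, we take the field with flux $h_j$ across $E$ and zero flux across the other edges of $\mathcal T_j$.

At level $0$, the fields of the first kind are a fixed basis of the divergence-free subspace of $RT_0$. Those of the second kind complete it to a basis of $RT_0$. The following lemma is proved in Appendix A.

**Lemma 3.1.** *The $\zeta_i$ form a basis of $RT_J$. If $\rho=\sum_ia_i\zeta_i$, then for $0\le j\le J$*

$$\sum_{\text{level }j}a_i^2\le\frac C{h_j^2}\|(\Pi_j-\Pi_{j-1})\rho\|^2,\qquad\sum_{\substack{\text{level }j\\\text{second kind}}}a_i^2\le C\|(P_j-P_{j-1})\operatorname{div}\rho\|^2. \tag{3.3}$$

With $m_j=\min(1,h_j\sqrt\alpha)$, the pairs of level $j$ are

$$(\xi_i,\omega_i)=(\zeta_i,0)\quad\text{(first kind)},\qquad(\xi_i,\omega_i)=m_j\big(\zeta_i,\alpha^{-1}\operatorname{div}\zeta_i\big)\quad\text{(second kind)}. \tag{3.4}$$

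The pairs of the second kind are omitted if $\alpha=0$. On each cell $|\zeta_i|+h_j|\nabla\zeta_i|\le C$. Since $m_j\le1$ and $m_j/\sqrt\alpha\le h_j$, (3.4) is a multilevel family with a constant independent of $\alpha$. Its velocities $\omega_i$ are piecewise constant.

The base stress $\sigma_b$ is the combination of fields $\zeta_i$ of the second kind such that $-\operatorname{div}\sigma_b=Pf$. It exists and is unique by Lemma 3.1, and

$$\|\sigma_b\|\le C\sum_{j=0}^Jh_j\|(P_j-P_{j-1})f\|\le C\|f\|. \tag{3.5}$$

Its coefficients are explicit, see (A.1), and its cell means cost $O(nJ)$ operations. For a piecewise constant $w_b$, all iterates then satisfy

$$\alpha(w-w_b)-\operatorname{div}\sigma=Pf\quad\text{in }\Omega.$$

A continuous velocity $u_h\in V_h$ is recovered at the end from one Poisson problem,

$$\langle\nabla u_h,\nabla\varphi\rangle=\langle\gamma,\nabla\varphi\rangle\qquad\forall\varphi\in V_h. \tag{3.6}$$

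Multigrid solves it with relative energy error $h$ in $O(nJ)$ operations [5]. This is enough for all the estimates below, and we neglect this algebraic error.

### 3.2. Accuracy and cost

**Theorem 3.2 (Steady duct flows).** *Let $\Omega$ be a convex polygon, let $F$ satisfy (3.1), and let $\alpha\ge0$ and $|f|_{BV}<\infty$. Apply SEMR with the family (3.4) and the base pair $(\sigma_b,0)$, then solve (3.6). Every output satisfies*

$$\|\nabla(u_h-u)\|+\|\gamma-\nabla u\|+\sqrt\alpha\,\|w-u\|\le C\,(1+|f|_{BV})\,h|\log h|^{3/2}. \tag{3.7}$$

*The expected number of sweeps is at most $C\log((2+\|f\|)/h)$. In particular, for fixed $f$ and $0<\varepsilon\le1/2$, an error at most $\varepsilon$ is obtained in $O(\varepsilon^{-2}|\log\varepsilon|^5)$ expected operations, uniformly in $\alpha$.*

For the time dependent problem let $T=M\delta t$ with $0<\delta t\le1$. Consider the implicit Euler scheme, continuous in space,

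$$\frac{u^m-u^{m-1}}{\delta t}-\operatorname{div}\sigma^m=f^m,\qquad\sigma^m\in\partial F(\nabla u^m),\qquad u^m\in H^1_0(\Omega),\qquad1\le m\le M. \tag{3.8}$$

We start from $w^0=Pu^0$. At step $m$ we apply SEMR with $\alpha=1/\delta t$, the base stress associated with $f^m$, and $w_b=w^{m-1}$. We denote by $\gamma^m$, $w^m$ the output. The velocity carried to the next step is thus the one that satisfies the momentum equation exactly.

**Theorem 3.3 (Time dependent duct flows).** *Let $\Omega$ be a convex polygon, let $F$ satisfy (3.1), and assume that $u^0\in H^1_0(\Omega)$ and*

$$\mathcal D=1+\|\nabla u^0\|^2+\sum_{m=1}^M\delta t\,|f^m|_{BV}^2<\infty.$$

*Then every output satisfies*

$$\max_{0\le m\le M}\|w^m-u^m\|^2+\sum_{m=1}^M\delta t\,\|\gamma^m-\nabla u^m\|^2\le C_T\,\mathcal D\,h^2|\log h|^3. \tag{3.9}$$

*The expected number of sweeps at each step is at most $C_T\log(\mathcal D/(h\,\delta t))$. The constant $C_T$ depends only on $T$, $\mathcal T_0$, $\eta$ and $s(1)$. No relation between $h$ and $\delta t$ is required.*

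**Remark 3.4.** For a flow started from rest by a time independent force, the error of (3.8) is $O(\delta t)$ in $L^2(\Omega)$, uniformly on $[0,T]$ [21]. If the force has bounded variation and $\delta t$ is of order $h$, the whole evolution is obtained with $L^2$ error $O(h|\log h|^{3/2})$ in $O(h^{-3}|\log h|^2)$ expected operations.

### 3.3. Nearly optimal stresses in $H^1$

We construct the pair $(U,\Sigma)$ of Proposition 2.4 with a regularized law, which is used only in the proofs.

Let $0<\delta\le1/2$. Let $\tilde s$ be the odd function equal to $t\,s(\delta)/\delta$ on $[0,\delta]$ and to $s$ on $[\delta,\infty)$. It is concave on $[-\delta,\infty)$, its slope lies in $[\eta,s(\delta)/\delta]$, and $\tilde s\le s$ on $[0,\infty)$.

Let $s_\delta$ be the convolution of $\tilde s$ with an even nonnegative mollifier supported in $(-\delta/2,\delta/2)$. On $[0,\infty)$ this function is smooth and concave, is linear near $0$ with $s_\delta(0)=0$, and satisfies

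$$\eta\le s_\delta'(t)\le\frac{s_\delta(t)}t\le\frac{s(1)}\delta,\qquad s_\delta\le s,\qquad s_\delta(t)\ge s(t-2\delta)\ \text{ for }t\ge2\delta. \tag{3.10}$$

The bound $s_\delta\le s$ follows from the Jensen inequality. We set $F_\delta(\gamma)=\int_0^{|\gamma|}s_\delta$.

Given $\gamma$, write $t=|\gamma|$ and $t'=|S_0(F_\delta'(\gamma))|$. By (3.10) we have $t-2\delta\le t'\le t$. By concavity of $s$ we also have $s(t)-s_\delta(t)\le s(2\delta)\le s(1)$. Therefore

$$q(\gamma,F_\delta'(\gamma))=\int_{t'}^t\big(s(r)-s_\delta(t)\big)\,dr\le2s(1)\delta. \tag{3.11}$$

**Proposition 3.5 (Logarithmic bound on the stress).** *Let $L=1+\log(1/\delta)$ and $\lambda=s(1)/\eta\ge1$. There is a convex function $W$ on $\mathbb R^2$, depending only on the law and on $\delta$, with*

$$s(1)|\gamma|^2\le W(\gamma)\le C(|\gamma|^2+L|\gamma|), \tag{3.12}$$

*such that the following holds. For $\alpha\ge0$, $G\in H^1_0(\Omega)$ and $|f|_{BV}<\infty$, let $U\in H^1_0(\Omega)$ solve*

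$$\alpha(U-G)-\operatorname{div}\Sigma=f,\qquad\Sigma=F_\delta'(\nabla U). \tag{3.13}$$

*Then $\Sigma\in H^1(\Omega)$ and*

$$\|\nabla\Sigma\|^2+\alpha s(1)\|\nabla(U-G)\|^2+\alpha\int_\Omega W(\nabla U)\le\alpha\int_\Omega W(\nabla G)+\lambda\|f\|^2+s(1)L|f|_{BV}. \tag{3.14}$$

The proof uses the classical integration by parts on convex domains [16]. For related regularity results see [3, 6] on Bingham flows, and [8] on the flux of equations of $p$-Laplace type. Testing with $\operatorname{div}\Sigma$, as in [8], does not control one component of $\nabla\Sigma$ uniformly in $\delta$. We recover it with a second test field that grows logarithmically in $|\nabla U|$. This is an endpoint form of the weighted estimates of [10].

*Proof.* Since $s_\delta(t)/t$ is nonincreasing, the function

$$b(t)=\int_0^{\min(t,1)}\Big(\frac{s_\delta(r)}r-s_\delta(1)\Big)dr$$

is nondecreasing. It is $C^1$ and linear near $0$. Splitting the integral at $\delta$ and using (3.10) gives the first bound in

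$$0\le b(t)\le s(1)L,\qquad\frac{s_\delta(t)}t\le b'(t)+s(1), \tag{3.15}$$

and the second follows from the definition. The function $B(\gamma)=\int_0^{|\gamma|}b$ is convex and $C^2$. We take $W=2\lambda F_\delta+B$, which satisfies (3.12).

Assume first that $\Omega$ is smooth and convex, and that $f,G\in C_c^\infty(\Omega)$. Equation (3.13) is smooth and uniformly elliptic, hence $U\in C^\infty(\overline\Omega)$ [13]. Let $\beta=B'(\nabla U)$.

At a given point set $t=|\nabla U|$, and choose an orthonormal frame whose first vector is parallel to $\nabla U$. In this frame $F_\delta''(\nabla U)=\operatorname{diag}(a_1,a_2)$ and $B''(\nabla U)=\operatorname{diag}(b_1,b_2)$, where

$$a_1=s_\delta'(t),\qquad a_2=\frac{s_\delta(t)}t,\qquad b_1=b'(t),\qquad b_2=\frac{b(t)}t.$$

These numbers are nonnegative, and are defined by continuity if $t=0$. With $U_{kl}$ the entries of the Hessian of $U$ in this frame,

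$$\begin{aligned}|\nabla\Sigma|^2&=a_1^2U_{11}^2+(a_1^2+a_2^2)U_{12}^2+a_2^2U_{22}^2,\\ \operatorname{tr}(\nabla\Sigma\,\nabla\Sigma)&=a_1^2U_{11}^2+2a_1a_2U_{12}^2+a_2^2U_{22}^2,\\ \operatorname{tr}(\nabla\Sigma\,\nabla\beta)&=a_1b_1U_{11}^2+(a_1b_2+a_2b_1)U_{12}^2+a_2b_2U_{22}^2.\end{aligned}$$

By (3.10) and (3.15), $a_1\le a_2\le b_1+\lambda a_1$. Thus $a_1^2+a_2^2\le2\lambda a_1a_2+a_2b_1$, and

$$|\nabla\Sigma|^2\le\lambda\operatorname{tr}(\nabla\Sigma\,\nabla\Sigma)+\operatorname{tr}(\nabla\Sigma\,\nabla\beta). \tag{3.16}$$

For $X=\Sigma$ or $X=\beta$ we have

$$\operatorname{div}\Sigma\,\operatorname{div}X-\operatorname{tr}(\nabla\Sigma\,\nabla X)=\operatorname{div}\big(X\operatorname{div}\Sigma-(X\cdot\nabla)\Sigma\big).$$

On $\partial\Omega$, both $\Sigma$ and $X$ are nonnegative multiples of $\nabla U$, which is parallel to the outer normal $\nu$. The normal component of the field on the right is therefore

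$$(X\cdot\nu)(\operatorname{div}\Sigma-\nu\cdot\partial_\nu\Sigma)=\varkappa\,(X\cdot\nu)(\Sigma\cdot\nu)\ge0,$$

where $\varkappa\ge0$ is the curvature of $\partial\Omega$. Integrating (3.16) gives

$$\|\nabla\Sigma\|^2\le\lambda\|\operatorname{div}\Sigma\|^2+\langle\operatorname{div}\Sigma,\operatorname{div}\beta\rangle. \tag{3.17}$$

We test (3.13) with $\operatorname{div}\Sigma$. The Young inequality and the strong convexity of $F_\delta$ give

$$\begin{aligned}\|\operatorname{div}\Sigma\|^2&\le\|f\|^2+2\alpha\langle\Sigma,\nabla(G-U)\rangle\\&\le\|f\|^2+2\alpha\int_\Omega\big(F_\delta(\nabla G)-F_\delta(\nabla U)\big)-\alpha\eta\|\nabla(U-G)\|^2.\end{aligned}$$

We next test with $\operatorname{div}\beta$. The convexity of $B$ and (3.15) give

$$\begin{aligned}\langle\operatorname{div}\Sigma,\operatorname{div}\beta\rangle&=\alpha\langle\beta,\nabla(G-U)\rangle+\langle\beta,\nabla f\rangle\\&\le\alpha\int_\Omega\big(B(\nabla G)-B(\nabla U)\big)+s(1)L|f|_{BV}.\end{aligned}$$

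Inserting these two bounds in (3.17) proves (3.14) in the smooth case.

In the general case, we contract the support of $f$ towards an interior point of $\Omega$ and mollify. This gives $f_l\in C_c^\infty(\Omega)$ with $f_l\to f$ in $L^2$ and $|f_l|_{BV}\le|f|_{BV}$. We take $G_l\in C_c^\infty(\Omega)$ converging to $G$ in $H^1_0$. We also take an increasing exhaustion of $\Omega$ by smooth convex domains $\Omega_l$ containing the supports of $f_l$ and $G_l$.

The operator in (3.13) is strongly monotone and Lipschitz continuous, and the union of the spaces $H^1_0(\Omega_l)$ is dense in $H^1_0(\Omega)$. By the Céa lemma, the solutions $U_l$ on $\Omega_l$, extended by zero, converge to $U$ in $H^1_0(\Omega)$. Their stresses converge in $L^2$. We pass to the limit in (3.14), using lower semi-continuity of $\int|\nabla\Sigma|^2$ on each relatively compact subdomain. ∎

### 3.4. Proof of the main theorems

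From now on $\delta=h^2$, so that $L\le CJ$.

**Lemma 3.6.** *Let $(U,\Sigma)$ solve (3.13), and set*

$$\mathcal R=1+\|f\|^2+\|\Sigma\|_{H^1}^2+\alpha\|\nabla(U-G)\|^2.$$

*If $w_b$ is piecewise constant, every output of SEMR satisfies*

$$\frac\eta4\|\gamma-\nabla U\|^2+\frac\alpha2\|w-PU\|^2\le\frac\alpha2\|w_b-PG\|^2+Ch^2J^2\mathcal R. \tag{3.18}$$

*Proof.* We expand $\rho=\Pi_J\Sigma-\sigma_b=\sum_ia_i\zeta_i$. Its coefficients of the first kind are those of $\Pi_J\Sigma$. By (3.2) and (3.3), the sum of their squares at each level is at most $C\|\Sigma\|_{H^1}^2$.

Next, $\operatorname{div}\rho=\alpha P(U-G)$. By (3.3), the sum of the squares of the coefficients of the second kind at level $j$ is at most

$$C\alpha^2\min\big(\|U-G\|^2,\ h_j^2\|\nabla(U-G)\|^2\big).$$

For $j=0$ we have used the Poincaré inequality in $H^1_0$. These coefficients vanish if $\alpha=0$.

We set $c_i^*=a_i$ for the first kind and, if $\alpha>0$, $c_i^*=a_i/m_j$ for the second kind. Since $m_j^2$ equals $1$ or $\alpha h_j^2$, and since $\alpha\|U-G\|\le\|f\|+\|\operatorname{div}\Sigma\|$, we get

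$$|c^*|^2\le CJ\big(\|\Sigma\|_{H^1}^2+\alpha^2\|U-G\|^2+\alpha\|\nabla(U-G)\|^2\big)\le CJ\mathcal R.$$

With this choice $\sigma^*=\Pi_J\Sigma$, so that $\|\sigma^*-\Sigma\|\le Ch\|\nabla\Sigma\|$. Moreover $\alpha(w^*-w_b)=\operatorname{div}\rho$, which for $\alpha>0$ gives the exact identity

$$w^*-PU=w_b-PG.$$

We apply Proposition 2.4 without its last term, and conclude with (2.5), (3.11) and $pdg\le h^2$. ∎

*Proof of Theorem 3.2.* Let $(U,\Sigma)$ solve (3.13) with $G=0$. Testing with $U$ gives $\|\nabla U\|\le C\|f\|$, hence $\|\Sigma\|\le C(1+\|f\|)$. With Proposition 3.5,

$$\mathcal R\le C(1+\|f\|^2+J|f|_{BV})\le CJ(1+|f|_{BV})^2.$$

Lemma 3.6 and the bound $\alpha\|U-PU\|^2\le Ch^2\alpha\|\nabla U\|^2$ yield

$$\|\gamma-\nabla U\|^2+\alpha\|w-U\|^2\le Ch^2J^2\mathcal R.$$

The inverse of $F_\delta'$ is $1/\eta$ Lipschitz continuous, so that $\|\nabla^2U\|\le\|\nabla\Sigma\|/\eta$. Since $\nabla u_h$ is the orthogonal projection of $\gamma$ on $\nabla V_h$, we deduce

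$$\|\nabla(u_h-U)\|\le\|\gamma-\nabla U\|+Ch\|\nabla\Sigma\|.$$

It remains to compare $U$ with $u$. We test the difference of (3.13) and (1.1) with $U-u$. By (2.3) and (3.11),

$$\alpha\|U-u\|^2+\frac\eta2\|\nabla(U-u)\|^2\le Ch^2.$$

This proves (3.7).

By (2.12) and (3.5) we have $pdg_0\le C\|f\|^2$, and (2.14) gives the number of sweeps. For fixed $f$ the expected total cost is $O(h^{-2}J^2)$. The smallest $J$ for which the right-hand side of (3.7) is at most $\varepsilon$ satisfies $J=O(|\log\varepsilon|)$ and $h^{-2}=O(\varepsilon^{-2}|\log\varepsilon|^3)$. The last claim follows. ∎

*Proof of Theorem 3.3.* Set $U^0=u^0$. Let $(U^m,\Sigma^m)$ solve (3.13) with $\alpha=1/\delta t$, $G=U^{m-1}$ and $f=f^m$. We multiply (3.14) by $\delta t$ and sum. The terms in $W$ telescope, and (3.12) gives

$$\max_m\|\nabla U^m\|^2+\sum_m\Big(\delta t\|\nabla\Sigma^m\|^2+\|\nabla(U^m-U^{m-1})\|^2\Big)\le C_TJ\mathcal D.$$

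Since $\|\Sigma^m\|\le C(1+\|\nabla U^m\|)$, the quantities $\mathcal R^m$ of Lemma 3.6 satisfy $\sum_m\delta t\,\mathcal R^m\le C_TJ\mathcal D$. That lemma reads

$$\frac\eta2\delta t\|\gamma^m-\nabla U^m\|^2+\|w^m-PU^m\|^2\le\|w^{m-1}-PU^{m-1}\|^2+Ch^2J^2\delta t\,\mathcal R^m.$$

We sum, and use $w^0=PU^0$ and $\|U^m-PU^m\|\le Ch\|\nabla U^m\|$. This gives (3.9) with $U^m$ in place of $u^m$.

Testing the difference of (3.13) and (3.8) with $U^m-u^m$, we obtain from (2.3) and (3.11)

$$\|U^m-u^m\|^2+\eta\,\delta t\|\nabla(U^m-u^m)\|^2\le\|U^{m-1}-u^{m-1}\|^2+Ch^2\delta t.$$

Summing once more proves (3.9).

The same estimates, applied up to step $m-1$, give $\|w^{m-1}\|^2\le C_TJ\mathcal D$. Hence $pdg_0\le C_TJ\mathcal D/\delta t$ at step $m$, whatever the previous draws were. We conclude by applying (2.14) conditionally on these draws. ∎

## 4. Planar and three-dimensional flows

We now consider (1.1) with the symmetric gradient, $N\in\{2,3\}$, and any $F$ as in Section 2. Here $C$ depends only on $\mathcal T_0$ and $\eta$.

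Let $\mathcal A$ be the Airy operator on scalar potentials if $N=2$, and the Beltrami operator $\Phi\mapsto\operatorname{curl}(\operatorname{curl}\Phi)^t$ on symmetric potentials if $N=3$. It is of second order, and $\mathcal A\Phi$ is symmetric and divergence-free. We use two known facts.

(a) On a bounded convex domain, every symmetric divergence-free field $Z\in H^1(\Omega)$ can be written $Z=\mathcal A\Phi$ with $\|\Phi\|_{H^3(\Omega)}\le C\|Z\|_{H^1}$. This is the exactness of the elasticity complex [1]. We extend $\Phi$ to $H^3(\mathbb R^N)$ with a comparable norm.

(b) Let $\psi_{j,l}(x)=\psi(2^jx-l)$, $l\in\mathbb Z^N$, be the tensor product cubic B-splines. They span nested spaces, and $\|\sum_la_l\psi_{j,l}\|_{L^2(\mathbb R^N)}^2$ is equivalent to $h_j^N\sum_la_l^2$. The $L^2(\mathbb R^N)$ projection $R_j$ on their span satisfies, see [9],

$$\|g-R_jg\|_{H^k}\le Ch_j^{r-k}\|g\|_{H^r}\qquad\text{for integers }0\le k<r\le3.$$

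The pairs of level $j$ are

$$\big(h_j^{3-N/2}\mathcal A(\psi_{j,l}E),\,0\big)\qquad\text{and, if }\alpha>0,\qquad m_jh_j^{1-N/2}\big(\psi_{j,l}E',\ \alpha^{-1}\operatorname{div}(\psi_{j,l}E')\big). \tag{4.1}$$

Here $m_j$ is as in (3.4), $E$ runs over a basis of the values of the potentials, and $E'$ over a basis of $\mathcal S$. We keep the splines whose support meets $\Omega$. Since $\psi\in W^{3,\infty}$ has compact support, (4.1) is a multilevel family. Each cell mean is the integral of a piecewise polynomial with a bounded number of pieces, and costs $O(1)$ operations.

For a symmetric matrix $\gamma$ let $\Lambda\gamma=2\gamma-(\operatorname{tr}\gamma)\,\mathrm{Id}$, so that $\operatorname{div}\Lambda Dz=\Delta z$. The base pair is $(\Lambda Dz_h,0)$, where $z_h\in V_h$ is the P1 solution of $-\Delta z=f$. The iterates then satisfy

$$\alpha\langle w,\varphi\rangle+\langle\sigma,D\varphi\rangle=\langle f,\varphi\rangle\qquad\forall\varphi\in V_h.$$

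The velocity $u_h$ is recovered by (3.6) with $\Lambda\gamma$ in place of $\gamma$. In total $2N$ scalar Poisson problems are solved. In the incompressible case $\gamma$ is exactly trace-free, whereas $u_h$ is only approximately divergence-free.

**Theorem 4.1 (Planar and three-dimensional flows).** *Let $\Omega$ be a convex polytope, let $F$ be as in Section 2, and assume that (1.1) has a solution $(u,\sigma_{ex})\in H^1_0\times L^2$. With the family (4.1), SEMR stops after at most $C\log((2+\|f\|)/h)$ sweeps on average. For every output and every symmetric $\Sigma\in H^1(\Omega)$ with $\operatorname{div}\Sigma=\operatorname{div}\sigma_{ex}$,*

$$\begin{aligned}\|\nabla(u_h-u)\|+\|\gamma-Du\|\le{}&C\|\Sigma-\sigma_{ex}\|\\&+Ch|\log h|\big(1+\|f\|+\|\Sigma\|_{H^1}+\sqrt\alpha\,\|u\|_{H^1}\big).\end{aligned} \tag{4.2}$$

*In particular the error tends to zero with $h$. If one of the stresses solving (1.1) belongs to $H^1(\Omega)$, the error is $O(h|\log h|)$, for an expected cost $O(n\log^2n)$.*

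*Proof.* Since $\|\sigma_b\|\le C\|f\|$, the number of sweeps follows from Theorem 2.2. Let $\mathcal M$ denote the last parenthesis in (4.2). Notice that $\alpha\|u\|\le\|f\|+\|\operatorname{div}\Sigma\|\le C\mathcal M$.

Let $z\in H^1_0$ solve $-\Delta z=f$. Since $\Omega$ is convex, $\|z\|_{H^2}\le C\|f\|$ [16], and thus $\|\sigma_b-\Lambda Dz\|\le Ch\|f\|$.

We extend $u$ by zero and solve $\Delta y=\alpha u$ with homogeneous Dirichlet condition in a fixed ball containing $\overline\Omega$. Let $Y=\chi\Lambda Dy$, where $\chi$ is a smooth cutoff, compactly supported in the ball and equal to $1$ on $\Omega$. Then

$$\operatorname{div}Y=\alpha u\ \text{ in }\Omega,\qquad\|Y\|_{H^1(\mathbb R^N)}\le C\alpha\|u\|,\qquad\|Y\|_{H^2(\mathbb R^N)}\le C\alpha\|u\|_{H^1}.$$

The field $\Sigma-\Lambda Dz-Y$ is divergence-free in $\Omega$. By (a) it equals $\mathcal A\Phi$ with $\|\Phi\|_{H^3}\le C\mathcal M$.

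We write $R_J=\sum_{j=0}^J(R_j-R_{j-1})$, with $R_{-1}=0$. By (b), the spline coefficients of $(R_j-R_{j-1})g$ have a sum of squares at most $Ch_j^{2r-N}\|g\|_{H^r}^2$, for $r=1,2,3$. We apply this to $\Phi$ with $r=3$. We apply it to $Y$ with $r=1$ if $m_j=1$, and with $r=2$ otherwise. With the normalization (4.1), this gives coefficients $c^*$ such that in $\Omega$

$$\sigma^*=\sigma_b+\mathcal AR_J\Phi+R_JY,\qquad\alpha w^*=\operatorname{div}R_JY,\qquad|c^*|^2\le CJ\mathcal M^2.$$

By (b) again, $\|\sigma^*-\Sigma\|+\sqrt\alpha\,\|w^*-u\|\le Ch\mathcal M$. Since $Du=S_0(\sigma_{ex})$ and $S_0=(F^*)'$ is $1/\eta$ Lipschitz continuous, we also have $q(Du,\Sigma)\le|\Sigma-\sigma_{ex}|^2/(2\eta)$. Proposition 2.4 with $U=u$ now gives the bound on $\|\gamma-Du\|$.

For the velocity, let $\tilde u\in H^1_0$ solve $\Delta\tilde u=\operatorname{div}\Lambda S_0(\Sigma)$. Then $\|\tilde u\|_{H^2}\le C\|\nabla\Sigma\|$. Since $\Delta u=\operatorname{div}\Lambda S_0(\sigma_{ex})$, we have $\|\nabla(\tilde u-u)\|\le C\|\Sigma-\sigma_{ex}\|$. Comparing $u_h$ with the P1 Galerkin approximation of $\tilde u$ gives

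$$\|\nabla(u_h-\tilde u)\|\le C\|\gamma-S_0(\Sigma)\|+Ch\|\nabla\Sigma\|,$$

and (4.2) follows.

Finally, the divergence-free field $\sigma_{ex}-\Lambda Dz-Y$ is an $L^2$ limit of divergence-free fields smooth on $\overline\Omega$, by dilation and mollification. Hence $\|\Sigma-\sigma_{ex}\|$ can be made arbitrarily small, which proves convergence. If $\sigma_{ex}\in H^1$ we take $\Sigma=\sigma_{ex}$. ∎

**Remark 4.2.** A planar flow need not have a stress in $H^1$. Consider the incompressible Bingham law with yield stress $\tau>0$, and $\alpha=0$, $f=0$. The bending flow $u=(x_1x_2,-(x_1^2+x_2^2)/2)$, taken with its own boundary values, has $Du=x_2\operatorname{diag}(1,-1)$. It solves the equations with the stress $\operatorname{diag}(2\eta x_2+\sqrt2\,\tau\operatorname{sgn}x_2,\,0)$. All its stresses have the same deviatoric part, which jumps across $x_2=0$.

## 5. Conclusion

For convex polygonal ducts, laws (3.1) and forces of bounded variation, a yield stress changes the cost of a first order computation of the velocity only by logarithmic factors. This holds for any arrangement of the plugs and for any zero order coefficient. In the time dependent case, the exact momentum equation prevents the errors of successive steps from accumulating.

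The results have three limits. For planar and three-dimensional flows the iteration is just as fast, but we obtain a nearly first order error only under an assumption on the stress. The estimates concern the velocity and the strain rate, and do not locate the yield surfaces. Finally, the analysis is asymptotic and we report no numerical tests, so the mesh size at which the method overtakes those of [4, 26] remains to be determined.

## Appendix A. The hierarchical Raviart–Thomas basis

*Proof of Lemma 3.1.* The space $RT_J$ is the direct sum of the spaces $RT_j\cap\ker\Pi_{j-1}$. The component of $\rho$ in the $j$-th one is $\rho_j=(\Pi_j-\Pi_{j-1})\rho$, and $\operatorname{div}\rho_j=(P_j-P_{j-1})\operatorname{div}\rho$.

For $j=0$ the claims follow from equivalence of norms, since the divergence is injective on the span of the fields of the second kind.

Let $j\ge1$. A field of $RT_j$ lies in $\ker\Pi_{j-1}$ if and only if its fluxes across the two halves of each edge of $\mathcal T_{j-1}$ are opposite. The flux of $\operatorname{curl}\varphi_{j,z}$ across a segment is the difference of the values of $\varphi_{j,z}$ at its ends. It equals $1$ and $-1$ on the two halves of the coarse edge through $z$, and $0$ on all other half edges.

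Exactly one combination of fields of the first kind therefore has the same fluxes as $\rho_j$ on all half edges. The remainder has fluxes only across edges interior to coarse triangles, and is a unique combination of fields of the second kind. This proves the basis property.

In this construction, each $h_ja_i$ is a signed sum of at most three fluxes of $\rho_j$ across edges contained in one closed triangle $T\in\mathcal T_{j-1}$. By scaling, each of these fluxes is at most $C\|\rho_j\|_{L^2(T)}$ in absolute value. Summing the squares gives the first inequality of (3.3).

An interior edge $E$ cuts off a corner triangle $K_E\in\mathcal T_j$ from its coarse triangle. The field attached to $E$ is the only one of level $j$ with nonzero divergence on $K_E$. If $E$ is oriented out of $K_E$, its coefficient is thus

$$a_E=\frac1{h_j}\int_{K_E}(P_j-P_{j-1})\operatorname{div}\rho. \tag{A.1}$$

The triangles $K_E$ are distinct, and the Cauchy–Schwarz inequality gives the second inequality of (3.3). ∎

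## Appendix B. The Herschel–Bulkley law without Newtonian viscosity

Let $s(t)=\tau+\kappa t^p$ with $\tau\ge0$, $\kappa>0$ and $0<p<1$, and let $f$ be a nonzero constant. This law does not satisfy (3.1). As in [4] we use a bound $\gamma_{max}$ on the strain rate, which here follows from the classical barrier argument.

Let $\ell=\operatorname{diam}\Omega$ and define $\gamma_{max}$ by $\kappa\gamma_{max}^p=\ell|f|$. We replace $s$ by its tangent line beyond $\gamma_{max}$. The new law satisfies (3.1) with $\eta=p\kappa\gamma_{max}^{p-1}$. Let $u$ be the corresponding solution of (1.1). The comparison principle holds, as one sees by testing with the positive part of a difference.

Let $d$ be the distance to a supporting line of $\Omega$. The function $g(d)$, with $g(0)=0$ and $\kappa\,g'(r)^p=|f|(\ell-r)$, is a nonnegative supersolution, and its opposite is a subsolution. Therefore $|u|\le\gamma_{max}\operatorname{dist}(\cdot,\partial\Omega)$.

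On $\Omega\cap(\Omega-y)$, the functions $u$ and $u(\cdot+y)$ solve the same equation and differ by at most $\gamma_{max}|y|$ on the boundary. By comparison the same bound holds inside, so that $|\nabla u|\le\gamma_{max}$. Hence $u$ also solves the problem for the original law. Theorem 3.2, applied to the modified law, computes it at quasi-linear cost, with constants that now depend on $f$.
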